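# Composing generalized Mallows models for matchings: the hook representations are extremal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what happens to a matching that is perturbed several times by Generalized Mallows noise under the Hamming distance, with arbitrary positive dispersion parameters. We compute all the eigenvalues of the model in the hook representations of the symmetric group, and we give an explicit upper bound in every other irreducible representation. It follows that, for every $k$, the hook has the largest Fourier coefficient among the partitions with more than $k$ rows. For $k=1$ this is Caputo's spectral gap conjecture for this model, while for $k=3$ the corresponding statement about general block shuffles is false. We also show that two models centred at the identity commute exactly when their exponentiated parameters are affinely related, and that a composition of $m$ independent models on $n$ items is within total variation distance $4\sqrt{n\Lambda_1\cdots\Lambda_m}$ of uniform, where $\Lambda_i$ is the second singular value of the $i$th marginal matrix. The proofs combine a Plücker relation of Karp and Purbhoo with the octopus inequality.

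*Keywords:* block shuffle; Fourier transform; Generalized Mallows Model; Hamming distance; matching; spectral gap

## 1. Introduction

Distance-based models are a standard description of noisy permutations [9, 11]. When the permutations represent matchings, the natural distance is the Hamming distance. Irurozki, Calvo and Lozano [13] introduced the Generalized Mallows Model (GMM) for this distance. It has one dispersion parameter per item, and it reduces to the Mallows Model (MM) when all of them are equal. They observed that the model does not factorize as the ranking models do, and they nevertheless computed its partition function by means of elementary symmetric polynomials.

One of their motivating examples is the tracking of the players in a football match, where some players are more easily confused than others. A tracker is confused many times during a match, and its errors compose. Suppose that each error follows a GMM. Which features of the initial matching survive, and for how long? Does the order of the errors matter?

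These are questions about the Fourier coefficients of the model, which are also the quantities manipulated by the tracking algorithms of [12, 15]. The MM is a class function, so its coefficients are scalars. A GMM with distinct parameters has no conjugation symmetry, and its coefficients are matrices whose size can be superexponential in the number $n$ of items.

In this paper we show that, for positive dispersion parameters, all these matrices are controlled by $n-1$ numbers and one real random variable. Theorem 1 gives every eigenvalue for the hooks $(n-k,1^k)$ and an upper bound for every other partition. In particular, the hook has the largest coefficient among all partitions with more than $k$ rows. Theorems 2 and 3 then answer the questions about order and loss of information.

The closest earlier work concerns *block shuffles*, which choose a random set of items and permute it uniformly. The GMM with positive parameters is of this type. For blocks of size two, Caputo, Liggett and Richthammer [7] proved that the spectral gap is attained in the representation $(n-1,1)$. Caputo conjectured the same for arbitrary blocks (see [8]). Special cases, including weights that depend only on the size of the block, are proved in [4, 6]. The case $k=1$ of our result proves the conjecture for the GMM, for every $n$. The cases $k>1$ go beyond the conjecture, and Section 3.4 shows that they do not extend to general block shuffles.

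For blocks of size two, the hook eigenvalues go back to Bacher [5], and comparisons between representations or between graphs are studied in [1, 2, 3]. Nestoridi and Yan [17] diagonalized random transpositions with product weights taking two values. Corollary 2 below bounds the spectrum for arbitrary positive product weights.

Two results from the literature are essential to the proof. The first is the family of commuting operators of Karp and Purbhoo [14], which generate the Bethe algebra of Mukhin, Tarasov and Varchenko [16]. Our starting observation is that the GMM is a sum of such operators. The second is the octopus inequality of [7]. The main new steps are a differential inequality that bounds the GMM by exponentials of sums of transpositions (Proposition 1), and a decomposition of certain spectral projections into matrices to which the octopus inequality applies (Proposition 2).

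Section 2 fixes the notation and states the results that we borrow. Section 3 deals with the Fourier coefficients and Section 4 with composition. Section 5 concludes.

## 2. Representations: basic definitions and preliminary results

Let $n\ge2$ and $[n]=\{1,\dots,n\}$. For $A\subseteq[n]$, let $S_A$ be the group of permutations that fix every item outside $A$. We identify a distribution $p$ on $S_n$ with the element $\sum_\sigma p(\sigma)\sigma$ of the group algebra. The law of a product of independent permutations is then the product of their laws. Scalars stand for multiples of the identity.

### 2.1. Fourier coefficients

Each partition $\lambda$ of $n$ indexes an irreducible real orthogonal representation $V^\lambda$, of dimension $d_\lambda$. The *Fourier coefficient* $\hat p(\lambda)$ is the matrix by which $p$ acts on $V^\lambda$, and $\|\hat p(\lambda)\|$ is its operator norm. We write $a\preceq b$ when $b-a$ acts as a symmetric positive semidefinite matrix on every $V^\lambda$.

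Let $\mathbf 1$ be the all-ones vector, let $V=\mathbf 1^\perp\subset\mathbb R^n$, and let $Q=I-\mathbf 1\mathbf 1^T/n$ be the projection onto $V$. The representation indexed by the hook $(n-k,1^k)$ is the exterior power $\bigwedge^kV$.

The sum of all transpositions acts on $V^\lambda$ as the scalar $\sum_{(i,j)\in\lambda}(j-i)$, where $(i,j)$ is the box in row $i$ and column $j$ [9, 10]. We put

$$\kappa(\lambda)=\frac1n\bigg[\binom n2-\sum_{(i,j)\in\lambda}(j-i)\bigg].$$

Moving a box to a higher row increases $j-i$, so $\kappa$ is strictly decreasing in the dominance order. Direct computation gives

$$\kappa(n-k,1^k)=k,\qquad \kappa(n-k,k)=\frac{k(n-k+1)}n. \tag{2.1}$$

In particular $0\le\kappa(\lambda)\le n-1$. For $\kappa\in[0,n-1]$ and $1\le l\le n-1$ we define

$$\omega_l(\kappa)=\min(l,\kappa)-\min(l-1,\kappa).$$

This sequence consists of $\lfloor\kappa\rfloor$ ones, then the fractional part of $\kappa$, then zeros. Its sum is $\kappa$.

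### 2.2. Sums of transpositions

To a real symmetric $n\times n$ matrix $N$ with $N\mathbf 1=0$ we associate the element

$$\Gamma(N)=-\sum_{i<j}N_{ij}\big(1-(i\,j)\big).$$

The following facts are standard. Part (b) is the observation of [5].

**Lemma 1.**

(a) *$\Gamma(Q)$ acts on $V^\lambda$ as the scalar $\kappa(\lambda)$.*

(b) *$\Gamma(N)$ maps $v_1\wedge\dots\wedge v_k\in\bigwedge^kV$ to $\sum_r v_1\wedge\dots\wedge Nv_r\wedge\dots\wedge v_k$.*

(c) *If $\Gamma(N)\succeq0$, then $\Gamma(N)\preceq\operatorname{tr}N$.*

**Proof.** Part (a) follows from $Q_{ij}=-1/n$ for $i\ne j$.

The transposition $(i\,j)$ acts on $V$ as $I-D_{ij}$, where $D_{ij}=(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^T$ has rank one. When its action on a wedge product is expanded, the terms containing $D_{ij}$ at least twice vanish. Since $N=-\sum_{i<j}N_{ij}D_{ij}$, this gives (b).

The automorphism $\sigma\mapsto\operatorname{sgn}(\sigma)\sigma$ preserves $\preceq$ and maps $\Gamma(N)$ to $\operatorname{tr}N-\Gamma(N)$. This gives (c). □

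The *octopus inequality* [7, Theorem 2.3] states that, for an item $i$ and numbers $c_j\ge0$ indexed by $j\ne i$,

$$\Big(\sum_jc_j\Big)\sum_jc_j\big(1-(i\,j)\big)\succeq\sum_{j<k}c_jc_k\big(1-(j\,k)\big).$$

Taking $c_j=-v(j)$, we obtain the form that we use:

$$\Gamma(vv^T)\succeq0\quad\text{if $v\in V$ has exactly one positive coordinate.}\tag{2.2}$$

### 2.3. Algebraic results

Fix $x_1,\dots,x_n>0$. Define a polynomial $W$ and numbers $y_1\ge\dots\ge y_{n-1}>0$ by

$$W(t)=\prod_{j=1}^n(t+x_j),\qquad W'(t)=n\prod_{l=1}^{n-1}(t+y_l).$$

For a partition $\mu$ of any size, with character $\chi^\mu$, Karp and Purbhoo define

$$\beta^\mu(s)=\sum_{A\subseteq[n],\,|A|=|\mu|}\ \prod_{j\notin A}(s+x_j)\sum_{\sigma\in S_A}\chi^\mu(\sigma)\,\sigma .$$

Writing $(0)$ for the empty partition, we have $\beta^{(0)}(s)=W(s)$ and $\beta^{(1)}(s)=W'(s)$. We need the following parts of [14, Theorem 1.3 and Proposition 1.12].

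- **(K1)** The elements $\beta^\mu(s)$, over all $\mu$ and all real $s$, commute with each other and act as symmetric matrices.
- **(K2)** For $k\ge1$, $\frac{d}{ds}\beta^{(k)}(s)=\beta^{(k+1)}(s)+\beta^{(k,1)}(s)$.
- **(K3)** For $k\ge2$ and at every $s$, $\beta^{(1)}\beta^{(k,1)}=\beta^{(1,1)}\beta^{(k)}+\beta^{(0)}\beta^{(k,2)}$.
- **(K4)** For $s\ge0$, $\beta^\mu(s)\succeq0$. Moreover, $\beta^\mu(s)$ vanishes on $V^\lambda$ unless $\mu\subseteq\lambda$.

Here (K2) is the first-order term of their translation identity, and (K3) is a three-term Plücker relation.

Let $X=\operatorname{diag}(x_1,\dots,x_n)$ and $M=QXQ$. For a function $h$ on $(0,\infty)$, we denote by $h(M)$ the matrix that acts on $V$ by the functional calculus and sends $\mathbf 1$ to zero. The same convention applies to $(s+M)^{-1}$.

**Lemma 2.** *The eigenvalues of $M$ on $V$ are $y_1,\dots,y_{n-1}$. If $x_1>\dots>x_n$, then $x_l>y_l>x_{l+1}$, and $u_l=(1/(x_j-y_l))_{j\in[n]}$ is an eigenvector for $y_l$. For all $s\ge0$,*

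$$\beta^{(1,1)}(s)=W'(s)\,\Gamma\big((s+M)^{-1}\big).\tag{2.3}$$

**Proof.** Suppose that $x_1>\dots>x_n$. The interlacing is Rolle's theorem. The equation $W'(-y_l)=0$ says that $u_l\in V$, and $(X-y_l)u_l=\mathbf 1$ then gives $Mu_l=y_lu_l$. The statement about eigenvalues extends to all $x$ by relabelling and continuity.

Let $a_j=1/(s+x_j)$ and $N=\operatorname{diag}(a)-aa^T/\sum_ja_j$. This matrix is symmetric, $N\mathbf 1=0$, and $Q(s+X)N=Q$. Hence $N=(s+M)^{-1}$, and

$$\Gamma(N)=\frac{\sum_{i<j}a_ia_j\big(1-(i\,j)\big)}{\sum_ja_j}.$$

Multiplying the numerator and the denominator by $W(s)$ gives (2.3). □

## 3. Fourier coefficients of the generalized Mallows model

The GMM under the Hamming distance, centred at the identity, is the distribution

$$p_{\boldsymbol\theta}(\sigma)\propto\exp\Big(-\sum_{j}\theta_j\mathbb 1_{\sigma(j)\ne j}\Big).$$

We assume that every $\theta_j$ is positive, and we use the notation of Section 2.3 with $x_j=e^{\theta_j}-1$. Then

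$$p_{\boldsymbol\theta}(\sigma)=\frac1Z\prod_{j:\sigma(j)=j}(1+x_j),\qquad Z=\sum_{r=0}^n(n-r)!\,\gamma_r(x),\tag{3.1}$$

where $\gamma_r$ is the elementary symmetric polynomial of degree $r$ [13]. The model with centre $\sigma_0$ is $p_{\boldsymbol\theta}\,\sigma_0$, so the singular values of the Fourier coefficients do not depend on the centre.

Since $\int_0^\infty e^{-t}t^r\,dt=r!$, we have

$$Z=\int_0^\infty e^{-t}W(t)\,dt=W(0)+\int_0^\infty e^{-t}W'(t)\,dt.$$

We can therefore define a random variable $R\ge0$ with an atom of mass $W(0)/Z$ at zero and density $e^{-t}W'(t)/Z$ on $(0,\infty)$. Put

$$\xi_l=\frac{y_l}{y_l+R},\qquad\text{so that}\qquad1\ge\xi_1\ge\dots\ge\xi_{n-1}>0 .$$

**Theorem 1.** *Let $\theta_1,\dots,\theta_n>0$. Every Fourier coefficient of $p_{\boldsymbol\theta}$ is symmetric and positive definite, and the following hold.*

(a) *For $0\le k\le n-1$, the eigenvalues of $\hat p_{\boldsymbol\theta}(n-k,1^k)$, with multiplicity, are the numbers $E\big[\prod_{l\in L}\xi_l\big]$, where $L$ ranges over the $k$-subsets of $[n-1]$.*

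(b) *For every partition $\lambda$ of $n$,*

$$\|\hat p_{\boldsymbol\theta}(\lambda)\|\le E\bigg[\prod_{l=1}^{n-1}\xi_l^{\,\omega_l(\kappa(\lambda))}\bigg],\tag{3.2}$$

*with equality when $\lambda$ is a hook.*

The proof occupies Sections 3.1–3.3. The numbers in (a) have the closed form

$$E\Big[\prod_{l\in L}\xi_l\Big]=\frac1Z\bigg(\prod_jx_j+n\prod_{l\in L}y_l\sum_{r=0}^{n-1-k}(n-1-k-r)!\,\gamma_r(y_l:l\notin L)\bigg).$$

The last sum is the constant $Z$ of a smaller GMM whose parameters come from the critical points of $W$. Once the $y_l$ are known, it can be evaluated with the recursion used in [13].

The *marginal matrix* $\bar F$ has entries $\bar F_{ij}=P(\sigma(i)=j)$. It is the expected frequency matrix of [13] for a single observation. For the identity centre it is symmetric, it fixes $\mathbf 1$, and it acts on $V$ as $\hat p_{\boldsymbol\theta}(n-1,1)$. Its second eigenvalue is thus

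$$\Lambda=E[\xi_1].$$

**Corollary 1.** *Let $\theta_1,\dots,\theta_n>0$ and $1\le k\le n-1$. If $\kappa(\lambda)\ge k$, then*

$$\|\hat p_{\boldsymbol\theta}(\lambda)\|\le\|\hat p_{\boldsymbol\theta}(n-k,1^k)\|=E[\xi_1\cdots\xi_k].$$

*The inequality is strict if $\kappa(\lambda)>k$, and in particular for every $\lambda\neq(n-k,1^k)$ with more than $k$ rows. The random walk on $S_n$ with steps $p_{\boldsymbol\theta}$ has second largest eigenvalue $\Lambda$, and this eigenvalue occurs only in the representation $(n-1,1)$.*

**Proof.** Each $\omega_l$ is nondecreasing in $\kappa$, their sum is $\kappa$, and all $\xi_l<1$ when $R>0$. So the right side of (3.2) is strictly decreasing in $\kappa$. A partition with more than $k$ rows is dominated by $(n-k,1^k)$, so $\kappa(\lambda)>k$ unless it equals that hook. The last assertion is the case $k=1$. □

### 3.1. A latent variable

For $t\ge0$ define

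$$B_t=\frac1{W'(t)}\sum_{k=1}^n\frac{t^{k-1}}{(k-1)!}\,\beta^{(k)}(0).$$

**Lemma 3.** *Each $B_t$ is a probability distribution with $B_t\succeq0$, and $p_{\boldsymbol\theta}=E[B_R]$.*

**Proof.** The coefficients of $\beta^{(k)}(0)$ are nonnegative and add up to $k!\,\gamma_{n-k}(x)=W^{(k)}(0)$. By Taylor's formula, $B_t$ has total mass one. Property (K4) gives $B_t\succeq0$.

Expand the product in (3.1) as a sum over subsets of the fixed points, and let $A$ be the complement of the subset. We get

$$Zp_{\boldsymbol\theta}=\sum_{A\subseteq[n]}\prod_{j\notin A}x_j\sum_{\sigma\in S_A}\sigma=\sum_{k=0}^n\beta^{(k)}(0).\tag{3.3}$$

The last sum equals $W(0)+\int_0^\infty e^{-t}W'(t)B_t\,dt$, and $B_0=1$. □

Equation (3.3) exhibits the GMM as a block shuffle. The distribution $B_t$ is also one. It picks an item $i$ with probability proportional to $1/(t+x_i)$, adds each other item $j$ independently with probability $t/(t+x_j)$, and shuffles the resulting block.

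### 3.2. Reduction to sums of transpositions

Let $h_t(y)=\log(1+t/y)$.

**Proposition 1.** *For every $t\ge0$,*

$$B_t\preceq\exp\big(-\Gamma(h_t(M))\big).$$

*The two sides act identically on every hook representation.*

**Proof.** By (K1), $V^\lambda$ has an orthonormal basis of common eigenvectors of all the $\beta^\mu(s)$. Fix one of these vectors. Let $b_\mu(s)$ be the corresponding eigenvalue of $\beta^\mu(s)$, which is a polynomial in $s$, and put $\rho(s)=b_{(1,1)}(s)/W'(s)$.

Since $\int_0^t(s+M)^{-1}ds=h_t(M)$, equation (2.3) shows that the vector is an eigenvector of $\Gamma(h_t(M))$, with eigenvalue $\int_0^t\rho(s)\,ds$.

By (K3) and (K4), for $k\ge2$ and $s\ge0$,

$$b_{(k,1)}(s)-\rho(s)\,b_{(k)}(s)=\frac{W(s)}{W'(s)}\,b_{(k,2)}(s)\ge0.\tag{3.4}$$

For $k=1$ the left side is zero by the definition of $\rho$. Now consider

$$g(s)=\sum_{k=1}^n\frac{(t-s)^{k-1}}{(k-1)!}\,b_{(k)}(s),\qquad0\le s\le t.$$

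Using $b_{(n+1)}=0$, then (K2), and then (3.4), we obtain

$$g'(s)=\sum_{k=1}^n\frac{(t-s)^{k-1}}{(k-1)!}\big(b_{(k)}'(s)-b_{(k+1)}(s)\big)=\sum_{k=1}^n\frac{(t-s)^{k-1}}{(k-1)!}\,b_{(k,1)}(s)\ge\rho(s)g(s).$$

Hence $g(0)\le g(t)\exp(-\int_0^t\rho)$. Here $g(t)=W'(t)$, and $g(0)/W'(t)$ is the eigenvalue of $B_t$ on our vector. This proves the inequality.

A hook contains no diagram $(k,2)$. On a hook representation, (K4) therefore makes (3.4) an equality, and so is every later step. □

### 3.3. Decomposing the spectral projections

It remains to bound $\Gamma(h_t(M))$ from below. A positive semidefinite matrix $N$ need not satisfy $\Gamma(N)\succeq0$. We show that the spectral projections at either end of the spectrum of $M$ do. The elimination in the proof is the network reduction of [7], applied here to a matrix whose off-diagonal entries may have both signs.

Suppose that $x_1>\dots>x_n$, and let $P_r$ be the orthogonal projection onto the span of $u_1,\dots,u_r$. Thus $P_0=0$ and $P_{n-1}=Q$.

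**Proposition 2.** *For $1\le r\le n-1$, each of $P_r$ and $Q-P_r$ is a (possibly empty) sum of matrices $vv^T$ in which $v\in V$ has exactly one positive coordinate. Consequently,*

$$0\preceq\Gamma(P_r)\preceq\min\big(r,\kappa(\lambda)\big)\quad\text{on }V^\lambda.\tag{3.5}$$

**Proof.** *Step 1: signs in a corner.* We have

$$P_r=Q-\sum_{l>r}\frac{u_lu_l^T}{\|u_l\|^2}.$$

If $j\le r+1\le l$, then $x_j\ge x_l>y_l$, so $u_l(j)>0$. Therefore $(P_r)_{ij}\le-1/n<0$ for all distinct $i,j\le r+1$.

*Step 2: elimination.* Put $N^{(1)}=P_r$, and for $i=1,\dots,r$ define

$$v_i=\frac{N^{(i)}\mathbf e_i}{\sqrt{N^{(i)}_{ii}}},\qquad N^{(i+1)}=N^{(i)}-v_iv_i^T .$$

We claim by induction that $N^{(i)}$ has the following properties:

- it is positive semidefinite of rank $r-i+1$, and its range lies in that of $P_r$;
- its first $i-1$ rows vanish;
- its off-diagonal entries with both indices in $\{i,\dots,r+1\}$ are negative.

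Step 1 gives the case $i=1$. If the properties hold for some $i\le r$, then $N^{(i)}_{i,r+1}\ne0$ forces $N^{(i)}_{ii}>0$, so $v_i$ is well defined. The first two properties pass to $N^{(i+1)}$ as in any Cholesky factorization. The third passes because $v_i(j)v_i(j')>0$ for $i<j,j'\le r+1$.

Thus $N^{(r+1)}=0$ and $P_r=\sum_{i\le r}v_iv_i^T$. The coordinate $v_i(j)$ is zero for $j<i$, positive for $j=i$, and negative for $i<j\le r+1$.

*Step 3: the remaining coordinates.* The vector $v_i$ lies in the span of $u_1,\dots,u_r$. Hence

$$v_i(j)=\frac{f(x_j)}{q(x_j)},\qquad q(z)=\prod_{l\le r}(z-y_l),$$

for a nonzero polynomial $f$ of degree at most $r-1$. This polynomial vanishes at $x_1,\dots,x_{i-1}$. For each $j$ with $i<j\le r$, the numbers $v_i(j)$ and $v_i(j+1)$ have the same sign, whereas $q(x_j)$ and $q(x_{j+1})$ have opposite signs. So $f$ also has a root in $(x_{j+1},x_j)$.

We have found $(i-1)+(r-i)=r-1$ distinct roots of $f$, all larger than $x_{r+1}$, and there can be no others. The roots of $q$ are also larger than $x_{r+1}$. Therefore $f/q$ has constant sign on $(-\infty,x_{r+1}]$, and $v_i(j)<0$ for all $j>i$. This proves the assertion for $P_r$.

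Steps 1–3 use only that the $x_j$ are distinct real numbers. Applied to $-x_n>\dots>-x_1$, they give the assertion for $Q-P_r$.

By (2.2), $\Gamma(P_r)\succeq0$ and $\Gamma(Q)-\Gamma(P_r)\succeq0$. Parts (a) and (c) of Lemma 1 now give (3.5). □

**Lemma 4.** *Let $x_1,\dots,x_n>0$, and let $h$ be continuous and nonincreasing on $(0,\infty)$. Then*

$$\Gamma(h(M))\succeq\sum_{l=1}^{n-1}\omega_l(\kappa(\lambda))\,h(y_l)\quad\text{on }V^\lambda .$$

**Proof.** By continuity and relabelling we may assume $x_1>\dots>x_n$. Write $\kappa=\kappa(\lambda)$. Summation by parts gives

$$h(M)=h(y_{n-1})\,Q-\sum_{r=1}^{n-2}\big(h(y_{r+1})-h(y_r)\big)P_r ,$$

and the differences $h(y_{r+1})-h(y_r)$ are nonnegative. By Lemma 1(a) and (3.5), on $V^\lambda$ we have

$$\Gamma(h(M))\succeq h(y_{n-1})\,\kappa-\sum_{r=1}^{n-2}\big(h(y_{r+1})-h(y_r)\big)\min(r,\kappa).$$

Since $\kappa=\min(n-1,\kappa)$, the right side equals $\sum_l\omega_l(\kappa)h(y_l)$. □

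**Proof of Theorem 1.** By (3.3) and (K4), $p_{\boldsymbol\theta}\succeq W(0)/Z>0$.

Choose an orthonormal basis of $V$ consisting of eigenvectors of $M$. By Lemma 1(b), the wedge product of the basis vectors indexed by $L$ is an eigenvector of $\Gamma(h_t(M))$, with eigenvalue $\sum_{l\in L}h_t(y_l)$. By the equality case of Proposition 1, it is an eigenvector of $B_t$, with eigenvalue $\prod_{l\in L}y_l/(y_l+t)$. These vectors form a basis of $\bigwedge^kV$ that does not depend on $t$, so Lemma 3 gives (a).

The function $h_t$ is nonincreasing. For every $\lambda$, Proposition 1, Lemma 4 and $B_t\succeq0$ therefore give

$$\|\hat B_t(\lambda)\|\le\prod_{l=1}^{n-1}\Big(\frac{y_l}{y_l+t}\Big)^{\omega_l(\kappa(\lambda))}.\tag{3.6}$$

Averaging over $t=R$ proves (3.2). For the hook $(n-k,1^k)$ the right side is $E[\xi_1\cdots\xi_k]$, which is an eigenvalue by (a). □

Lemma 4 also has a consequence for random transpositions with product weights.

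**Corollary 2.** *Let $a_1,\dots,a_n>0$, and let $\eta_1\le\dots\le\eta_{n-1}$ be the nonzero Laplacian eigenvalues of the complete graph with edge weights $a_ia_j$. Then, on $V^\lambda$,*

$$\sum_{i<j}a_ia_j\big(1-(i\,j)\big)\succeq\sum_l\omega_l(\kappa(\lambda))\,\eta_l\ \ge\ \kappa(\lambda)\,\eta_1 .$$

**Proof.** Take $x_j=1/a_j$. By the proof of Lemma 2, the Laplacian is $(\sum_ja_j)M^{-1}$. Apply Lemma 4 with $h(y)=(\sum_ja_j)/y$. □

### 3.4. Sharpness and scope

**The exponent.** For no $\lambda$ can $\kappa(\lambda)$ be replaced in (3.2) by a larger number. Take the MM with all $x_j=x$, fix $n$, and let $x\to\infty$. Then

$$p_{\boldsymbol\theta}=1-nx^{-2}\,\Gamma(Q)+O(x^{-3}),\tag{3.7}$$

so $\hat p_{\boldsymbol\theta}(\lambda)=1-n\kappa(\lambda)x^{-2}+O(x^{-3})$. On the other hand, $E[R]=n/x+O(x^{-2})$ and $E[R^2]=O(1/x)$. All the $\xi_l$ are equal, and $E[\xi_1^c]=1-ncx^{-2}+O(x^{-3})$. This is smaller than $\hat p_{\boldsymbol\theta}(\lambda)$ when $c>\kappa(\lambda)$ and $x$ is large.

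**General block shuffles.** Corollary 1 fails for general block shuffles. Let $n=6$, and shuffle a uniformly chosen edge of the bipartite graph $K_{3,3}$. This distribution is $1-\Gamma(N)/18$, where $N$ is the Laplacian of the graph. The nonzero eigenvalues of $N$ are $3,3,3,3,6$. By Lemma 1(b), the Fourier coefficient at the hook $(3,1,1,1)$ has norm $1/2$.

The partition $(2,2,1,1)$ also has four rows. By Pieri's rule, its representation contains a nonzero vector on which each of the six transpositions inside the two sides of the graph acts as $-1$. The sum of all fifteen transpositions acts as $-5$, so the sum of the nine edges acts on this vector as $1$. The shuffle therefore has the eigenvalue $1-8/18=5/9>1/2$.

**The sign of the parameters.** Positivity cannot be dropped. For $n=3$ and all $\theta_j\to-\infty$, the model tends to the uniform law on the two 3-cycles. Its coefficient has norm $1$ at $(1,1,1)$ and norm $1/2$ at $(2,1)$.

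## 4. Composition

### 4.1. The order of two perturbations

**Theorem 2.** *Let $\boldsymbol\theta$ and $\tilde{\boldsymbol\theta}$ have positive entries, and centre both models at the identity. The following are equivalent.*

(a) *$p_{\boldsymbol\theta}\,p_{\tilde{\boldsymbol\theta}}=p_{\tilde{\boldsymbol\theta}}\,p_{\boldsymbol\theta}$.*

(b) *The two marginal matrices commute.*

(c) *The vectors $\mathbf 1$, $(e^{\theta_j})_j$ and $(e^{\tilde\theta_j})_j$ are linearly dependent.*

**Proof.** We mark the objects of the second model with a tilde. Letting both sides of (a) act on $\mathbb R^n$ gives (b).

Assume (b). The proof of Theorem 1(a) shows that $\bar F$ acts on $V$ as $\phi(M)$, where $\phi(y)=E[y/(y+R)]$. This function is strictly increasing, so $M$ and $\bar F$ have the same eigenspaces in $V$. The same holds for the second model. Hence $M$ and $\tilde M$ commute. Since $X$ and $\tilde X$ commute,

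$$M\tilde M-\tilde MM=\frac1n\Big((Q\tilde x)(Qx)^T-(Qx)(Q\tilde x)^T\Big).$$

So $Qx$ and $Q\tilde x$ are linearly dependent, which is (c).

Assume (c). If $x$ or $\tilde x$ is constant, the corresponding model is a class function and (a) holds. Otherwise $\tilde x_j=c(x_j+s)$ for some real $s$ and $c\ne0$. Equation (3.3) for the second model then reads $\tilde Zp_{\tilde{\boldsymbol\theta}}=\sum_kc^{n-k}\beta^{(k)}(s)$, and (a) follows from (K1). □

### 4.2. Loss of information

For $m$ identical steps, the spectral gap alone gives a total variation bound of order $\sqrt{n!}\,\Lambda^m$. Controlling all the representations removes the factorial. In the next theorem the steps may have different centres and parameters, and they need not commute.

**Theorem 3.** *Let $\sigma_1,\dots,\sigma_m$ be independent. Suppose that each $\sigma_i$ follows a GMM under the Hamming distance with any centre and with positive dispersion parameters. Let $\Lambda_i$ be the second singular value of its marginal matrix. Then the total variation distance between the law of $\sigma_1\cdots\sigma_m$ and the uniform distribution is at most*

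$$4\sqrt{n\,\Lambda_1\cdots\Lambda_m}.$$

**Proof.** Represent the steps as in Lemma 3, with independent latent variables $R_1,\dots,R_m$, and condition on these variables. Let $\Xi$ be the product of the $m$ corresponding values of $\xi_1$, so that $E[\Xi]=\Lambda_1\cdots\Lambda_m$. Let $D$ be the total variation distance from the conditional law to uniform.

The centres act orthogonally, and $\xi_l\le\xi_1$ for all $l$. By (3.6), the Fourier coefficient of the conditional law at $\lambda$ has norm at most $\Xi^{\kappa(\lambda)}$. The upper bound lemma [9, Chapter 3] gives

$$4D^2\le\sum_{\lambda\ne(n)}d_\lambda^2\,\Xi^{2\kappa(\lambda)}.$$

We estimate this sum along the lines of [10]. Put $\delta=n\Xi$ and suppose first that $\delta\le1/12$. Group the partitions according to $k=n-\lambda_1\ge1$.

A standard tableau is determined by the entries below its first row and their arrangement. Hence the sum of $d_\lambda^2$ over a group is at most $\binom nk^2k!$. Also $\sum_{(i,j)\in\lambda}(j-i)\le n(\lambda_1-1)/2$, so $\kappa(\lambda)\ge k/2$. It follows that $\Xi^{2\kappa(\lambda)}\le\delta^kn^{-2\kappa(\lambda)}$.

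If $k>n/2$, the contribution of the group is at most

$$\delta^k\binom nk^2k!\,n^{-k}\le\delta^k\binom nk\le(4\delta)^k.$$

If $k\le n/2$, then $\lambda$ is dominated by $(n-k,k)$, and (2.1) gives $\kappa(\lambda)\ge k-k^2/n$. The contribution is at most

$$\delta^k\,\frac{n^{2k^2/n}}{k!}\le\Big(e\,\delta\,\frac{n^{2k/n}}k\Big)^k\le(6\delta)^k.$$

The last step holds because $n^{2k/n}/k$ is convex in $k$ on $[1,n/2]$, with endpoint values $n^{2/n}<2.1$ and $2$.

Thus $4D^2\le\sum_{k\ge1}(6\delta)^k\le12\delta$. If instead $\delta>1/12$, then $D\le1<4\sqrt\delta$. In both cases $D\le4\sqrt{n\Xi}$. The unconditional distance is at most $E[D]$, and Jensen's inequality completes the proof. □

For identical steps, the distance is therefore at most $4e^{-c/2}$ as soon as $m\ge(\log n+c)/\log(1/\Lambda)$.

The factor $n$ in Theorem 3 cannot be replaced by $Cn^\alpha$ for any constants $C$ and $\alpha<1$. To see this, choose $\alpha'$ with $\max(\alpha,0)<\alpha'<1$ and put $u=\alpha'\log n$. Take $m=\lfloor ux^2/n\rfloor$ steps of the MM in (3.7), and let $x\to\infty$. Then $\Lambda^m\to n^{-\alpha'}$ and $p_{\boldsymbol\theta}^m\to\exp(-u\Gamma(Q))$. The limit is the law obtained by swapping each pair at rate $1/n$ for time $u$.

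In this process, the items that are never moved are the isolated vertices of a random graph with edge probability $1-e^{-u/n}$. Their number tends to infinity in probability as $n\to\infty$, while a uniform permutation has one fixed point on average. So the distance tends to one, although $n^{\alpha-\alpha'}\to0$.

## 5. Conclusions

The GMM under the Hamming distance lacks the multistage factorization of the ranking models, but it belongs to a commutative subalgebra of the group algebra. For positive dispersion parameters, this structure gives its exact spectrum on the hooks and a bound with optimal exponent on every other representation. The marginal matrix then decides whether two identity-centred models commute, gives the exact spectral gap of the associated random walk, and bounds the number of perturbations after which a matching is lost.

Outside the hooks we have obtained upper bounds and no formulas for the eigenvalues. Negative dispersion parameters are not covered, and Section 3.4 shows that the statements would have to change there.
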